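# The Teaching Size in Polynomial Time: Optimal Witnesses for Universal Languages

Claude

*Autonomous unpublished manuscript*

**Abstract** Telle, Hernández-Orallo and Ferri showed that, in any universal language, a computable teacher can teach a computable learner every total function that obeys a fixed time bound. Their theorem gives no bound on the size of the witness, and their learner searches through exponentially many programs. We give a learner for the same class that runs in polynomial time when the time bound is polynomial, given a fixed computable table that does not depend on the concept. A concept with an $n$-bit program and outputs of linear length is taught on all inputs of length at most $m$, for any $m\ge n$, by a witness of $O(nm)$ bits, whatever correct examples an adversary adds. In the worst case this size is optimal up to a constant factor, even among incomputable learners. The same learner identifies the concept exactly from a witness at most $O(n)$ times larger than the one that exhaustive search needs.

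**Keywords** Machine Teaching, Teaching Size, Universal Languages, Collusion-Free Teaching, Polynomial Time.

## 1 Introduction

A witness set is useful if it is short and if the learner can process it. For universal languages, Telle et al. (2019) proposed to measure a witness by its length in bits, the *teaching size*. Their main result (their Theorem 2) concerns the class $C_L^t$ of total functions that have a program in the language $L$ running within time $t$. It says that every such concept can be taught to the learner that returns the first program compatible with the examples in the allotted time.

This settles computability and leaves both costs open. To reach a program of $n$ bits, the learner tries about $2^n$ others. The witness must exclude all of them, which can take exponentially many examples even if we only care about short inputs. We therefore ask: *can the same class be taught to a polynomial-time learner, without collusion, and how much teaching size does the speed cost?*

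We show that it can, and that for correctness up to a given input length the worst-case cost is a constant factor. The sizes below are for concepts whose outputs have linear length, which include all yes/no concepts. Our contributions are these:

- One learner, running in polynomial time for polynomial $t$, can be taught every concept with an $n$-bit program up to any input length $m\ge n$ with $O(nm)$ bits (Theorem 1a). The learner of Telle et al. can need $2^{\Omega(n)}$ examples already for $m=n$.
- The same learner identifies every concept of $C_L^t$ exactly, on all inputs, with a witness at most $O(n)$ times larger than the one used by exhaustive search (Theorem 1b).
- No collusion-free learner, however powerful, improves on the order $nm$ in the worst case (Theorem 2).

The learner consults a fixed table of hash functions, which plays the role of a learning prior. The table is computable, serves all concepts at once, and may be known to the adversary. We do not know how to compute it in polynomial time. Thus the learner is computable outright, and it runs in polynomial time *given the table*, that is, with polynomial advice. No unproved assumption is used.

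Section 2 fixes the setting, and Section 3 examines a simple learner that is fast but can need huge witnesses. Section 4 builds the voting procedure behind the size bound, and Section 5 proves the main theorem. Section 6 treats worst-case and expected size. Earlier work is discussed in Section 7.

## 2 The General Framework

Binary strings are ordered by length and then lexicographically, and $\prec$ denotes this order. We identify the $j$th program of $L$ with the $j$th binary string. This preserves the order of programs and changes their lengths by a constant factor. Ill-formed programs never halt, and a step of a program writes at most one output symbol.

We call $L$ *efficient* if it satisfies two conditions.

1. Running $p$ on $x$ for $k$ steps can be simulated in time polynomial in $|p|+|x|+k$.
2. Turing machines can be translated in polynomial time into equivalent programs of $L$, with polynomial slowdown.

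If simulation and translation are merely computable, all our statements other than those about running times remain true.

The time bound $t$ is positive and non-decreasing, and $t(j)$ is computable in time polynomial in $j+t(j)$. Every computable bound is dominated by one of this kind. Let $p^t(x)$ be the output of $p$ on $x$ if $p$ halts within $t(|x|)$ steps, and $\perp$ otherwise. We teach the class
$$\mathcal C^t=\{p^t : p \text{ a program of } L\}.$$
Its members that never take the value $\perp$ form exactly $C_L^t$. For $c\in\mathcal C^t$, let $p_c$ be the first program with $p_c^t=c$, and let $n(c)=|p_c|+1$.

An example set $S$ is a finite set of pairs $\langle i,o\rangle$ with distinct inputs, where $o$ is a string or $\perp$, and $|{\perp}|=1$. We identify a concept with its graph, so $c\models S$ and $S\subseteq c$ mean the same. A program $q$ *satisfies* $S$ if $q^t\models S$.

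### 2.1 Teaching size

Example sets have an injective binary encoding, computable and decodable in polynomial time, and $\delta(S)$ is the length of the code of $S$. As with delimiter and Elias codes, we assume that $\delta(S)$ is at least $\sum_{\langle i,o\rangle\in S}(1+|i|+|o|)$ and at most linear in this sum.

The teacher chooses only the inputs, so we state upper bounds for
$$\|S\|=\sum_{\langle i,o\rangle\in S}(1+|i|).$$
If $S\subseteq c$ and $|c(x)|\le\kappa(|x|+1)$ for a constant $\kappa$, then $\delta(S)=O(\|S\|+1)$. For any $c\in\mathcal C^t$ we have $\delta(S)=O(\|S\|\,t(\|S\|)+1)$.

We build the condition of Goldman and Mathias (1996) against collusion into the definition of success. A witness $w\subseteq c$ *teaches $c$ exactly* if, for every finite $S$ with $w\subseteq S\subseteq c$, the learner given $S$ returns a program that computes $c$. It *teaches $c$ up to length $m$* if, for every such $S$, the returned program agrees with $c$ on all inputs of length at most $m$. A returned program realizes the value $\perp$ by not halting.

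Call $W\subseteq c$ *separating* if no program $q\prec p_c$ satisfies $W$. A finite separating set exists, since each of these finitely many programs has $q^t\ne c$. Our benchmark is
$$TS(c)=\min\{\delta(W): W \text{ is separating for } c\}.$$
Suppose that the Teaching Book of Telle et al. contains an entry $(p,w)$, where $p$ computes $c\in C_L^t$ within time $t$. These are the entries for which they argue the Goldman–Mathias condition. Their learner allows every program at least $t$ steps, so $p=p_c$ and $w$ is separating. Hence $TS(c)\le\delta(w)$.

## 3 Teaching size with a single pointer

A string $u$ is *available* in $S$ if it is the input of some pair of $S$. The teacher *points to* $u$ by putting $\langle u,c(u)\rangle$ in the witness. Since programs are strings, a learner can restrict its search to available programs.

The simplest such learner returns the first available program that satisfies $S$. It is fast, and a separating set together with a pointer to $p_c$ makes it return $p_c$. However, it inherits the large witnesses of exhaustive search. We illustrate this with the familiar class of singletons and the empty set (Goldman and Kearns, 1995).

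**Example 1** Let $t(j)=j+1$. Start from any efficient language, and rewrite each of its programs by repeating every bit ten times and prefixing a 0. For all $r,y\in\{0,1\}^l$ with $l\ge1$, add two yes/no programs that take $|x|+1$ steps:

- $1ry$ accepts only the inputs $0r$ and $1y$;
- $1r0^{l+1}$ accepts only $0r$. Call its concept $c_r$.

The resulting language is efficient. It has fewer than $2^{0.2l+1.1}$ rewritten programs of length at most $2l+2$. So for $l\ge3$ there is an $r$ such that none of them, with or without the clock, agrees with $c_r$ on all inputs of length at most $l+1$. Then every program before $1r0^{l+1}$ errs on such an input.

The program $1ry$ is excluded only by the input $1y$. The learner of Telle et al. therefore needs $2^l$ examples to be correct up to length $l+1$, although $n(c_r)=2l+3$. So does the simple learner above, because an adversary can point to any $1ry$ that has not been excluded.

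## 4 Teaching size with a committee of programs

We now let many programs vote. A *committee* is a list $H=(v_1,\dots,v_R)$ of programs. Its value $H(x)$ is the value taken by more than half of the $v_r^t(x)$, or $\perp$ if there is no such value.

The members are chosen by minimizing hash functions. Call a random function $h:D\to\{1,\dots,N\}$ *5-independent* if its values at any five or fewer distinct points are independent and uniform. The following standard estimates are proved in Appendix A.

**Lemma 1** *Let $D$ be finite and let $h:D\to\{1,\dots,N\}$ be 5-independent.*

*(i) If $v\in V\subseteq D$ and $|V|\le N$, then $v$ minimizes $h$ on $V$ with probability at most $9/|V|$.*

*(ii) If weights $\omega(x)\ge1$ on $D$ have sum $Z\le N/2$, then each $x\in D$ is the unique minimizer of $h/\omega$ with probability at least $\omega(x)/(8Z)$.*

Let $a\le b$ be powers of two with $a\ge2$. They will bound the lengths of programs and of inputs, respectively. Put $R=720b$ and $N=2^{R+b+2}$, and let $D$ be the set of strings of length at most $b$.

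A *block* for $(a,b)$ specifies, for each $r=1,\dots,R$, two hash functions $h_r,h'_r:D\to\{1,\dots,N\}$ and a flag, which is on or off. To represent a hash function, embed $D$ in $\{0,1\}^{b+1}$ by $x\mapsto0^{b-|x|}1x$, and give each of the $\log_2N$ output bits as a multilinear polynomial of degree at most four over $\mathrm{GF}(2)$. The length of a block is then polynomial in $b$.

Uniformly random coefficients give a 5-independent function. Indeed, for each of five distinct points, some product of at most four literals is 1 there and 0 at the others. Evaluation at the five points is therefore a surjective linear map.

The following procedure takes a block and a set $X$ of examples. Here $X$ is either finite or an entire concept, in which case every string is available. Ties are broken by $\prec$.

**Procedure $\mathrm{Vote}(a,b;X)$.** Initially $V$ is the set of all programs of length less than $a$, and $\omega(x)=1$ for each available $x\in D$. For $r=1,\dots,R$:

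1. If $V$ has no available member, reject. Otherwise let $v_r$ be the available member of $V$ that minimizes $h_r$.
2. If flag $r$ is on, let $x_r$ be the available member of $D$ that minimizes $h'_r(x)/\omega(x)$. Remove from $V$ every $v$ with $v^t(x_r)\ne X(x_r)$.
3. Multiply $\omega(x)$ by $73/72$ for each available $x\in D$ with $v_r^t(x)\ne X(x)$.

Accept the committee $(v_1,\dots,v_R)$ if it agrees with $X$ on every available member of $D$. Otherwise reject.

Step 2 is well defined because $v_r$ is itself an available member of $D$. When $X$ is finite, only the available members of $V$ need to be stored.

Call a block *good* if at most $1440a$ flags are on and $\mathrm{Vote}(a,b;p^t)$ accepts for every program $p$ with $|p|<a$. With a good block, a run chooses $O(b)$ programs of fewer than $a$ bits and $O(a)$ inputs of at most $b$ bits. This balance is the source of the bound $O(nm)$.

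**Lemma 2** *Choose the hash functions of a block uniformly and turn each flag on with probability $a/b$, all independently. The block is good with probability at least $1-2^{-a}$.*

*Proof* Put $\gamma=a/b\le1$. Fix $p$ with $|p|<a$ and consider the run on $c=p^t$. The program $p$ is never removed, so $|V|\ge1$ throughout. Let $Z=\sum_{x\in D}\omega(x)$. At all times $Z<2^{b+1}2^R=N/2$ and $|V|\le N$, so Lemma 1 applies. We show that the expectation of
$$\Psi=|V|\cdot Z^{\gamma}$$
does not increase.

Condition on everything before step $r$. Let $\pi(x)$ be the fraction of programs $v\in V$ with $v^t(x)\ne c(x)$, and let
$$\varepsilon=\sum_{x\in D}\frac{\omega(x)}{Z}\,\pi(x).$$
Write $V'$ and $Z'$ for the values after the step. The flag is on with probability $\gamma$, and choosing $x$ removes $\pi(x)|V|$ programs. By Lemma 1(ii),
$$\mathbb E\,|V'|\le|V|\,(1-\gamma\varepsilon/8).$$
By Lemma 1(i), $v_r$ errs on $x$ with probability at most $9\pi(x)$. Hence
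$$\mathbb E\,Z'\le Z+\frac{9}{72}\sum_{x\in D}\omega(x)\pi(x)=Z\,(1+\varepsilon/8).$$
The function $z\mapsto z^\gamma$ is concave, so
$$\mathbb E\,(Z')^\gamma\le Z^\gamma(1+\varepsilon/8)^\gamma\le Z^\gamma(1+\gamma\varepsilon/8).$$
Now $V'$ is determined by the flag and $h'_r$, while $Z'$ is determined by $h_r$. They are therefore independent, and
$$\mathbb E\,\Psi'\le\Psi\,(1-\gamma\varepsilon/8)(1+\gamma\varepsilon/8)\le\Psi .$$

Initially $\Psi<2^a2^{\gamma(b+1)}\le2^{2a+1}$. Suppose that the final committee is wrong on some $x\in D$. Then at least $R/2$ of its members err on $x$. As $(73/72)^{72}\ge2$, we get $Z\ge\omega(x)\ge2^{R/144}=2^{5b}$, and so $\Psi\ge2^{5a}$. By Markov's inequality this has probability at most $2^{1-3a}$. Summing over the fewer than $2^a$ programs $p$ gives at most $2^{1-2a}$.

The number of flags that are on is binomial with mean $720a$. By the Chernoff bound it exceeds $1440a$ with probability at most $e^{-240a}$. Finally, $2^{1-2a}+e^{-240a}\le2^{-a}$ for $a\ge2$. ∎

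Goodness is decidable, since it involves only clocked computations on strings of length at most $b$. Let the *table* $\rho$ list the first good block for each pair $(a,b)$, in order of increasing $b$. It is computable and depends only on $L$ and $t$. From now on every run uses its block from $\rho$.

Given a finite set $S$ and a power of two $b$ with $2\le b\le\delta(S)$, run $\mathrm{Vote}(a,b;S)$ for $a=2,4,\dots,b$ in turn. Let $H_b$ be the first committee accepted, and leave $H_b$ undefined if all the runs reject. The next lemma shows that the teacher can make these runs proceed as if the entire concept were available.

**Lemma 3** *Let $c=p^t$, and let $A,B\ge2$ be powers of two with $|p|<A$. From $p$, $A$ and $B$ one can compute a set $U\subseteq c$ with $\|U\|=O(AB)$ that has the following property. For every finite $S$ with $U\subseteq S\subseteq c$ and every $b\in\{2,4,\dots,B\}$:*

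*(i) neither the existence nor the identity of $H_b$ depends on $S$;*

*(ii) if $H_b$ is defined, it agrees with $c$ on all inputs of length at most $b$;*

*(iii) $H_b$ is defined if $b\ge A$.*

*Proof* For each pair with $b\le B$ and $a\le\min(A,b)$, carry out $\mathrm{Vote}(a,b;c)$. Point to all the strings $v_r$ and $x_r$ that it chooses. If it rejects its final committee, point also to an input in $D$ on which that committee errs. One run contributes at most
$$Ra+(1440a+1)(b+1)=O(ab)$$
to $\|U\|$. The sum over powers of two $a\le A$ and $b\le B$ is $O(AB)$. Finally, point to $0^B$, so that $\delta(S)\ge B$.

For each of these pairs, we claim that the run on $S$ makes the same choices as the run on $c$. Suppose this holds up to some choice. Then $V$ is the same in both runs, and so are the weights of the strings available in $S$. If $V$ is empty, both runs reject. Otherwise the run on $S$ minimizes the same quantity over a subset of the options of the run on $c$, and this subset contains the option chosen on $c$. So the choices agree.

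The final verdicts agree as well. A committee that is correct on $D$ passes the test on $S$. An incorrect one fails it on the counterexample placed in $U$.

If $b<A$, these runs cover every $a\le b$. If $b\ge A$, then $\mathrm{Vote}(A,b;c)$ accepts because its block is good, so no $a>A$ is ever tried. In both cases $H_b$ is determined by the runs on $c$, and (i)–(iii) follow. ∎

## 5 Teaching size with a polynomial-time learner

Each committee covers finitely many inputs. For exact identification, the learner must at some length stop using committees and rely on a single program. If it switches too late, it may use a committee $H_b$ with $b>B$, which the adversary controls. If it switches too early, it may rely on a program planted by the adversary, as in Example 1. We let the switch depend on the size of a set that singles out the program.

**The learner $\Lambda$.** Given $S$:

1. Compute the committees $H_b$.
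2. Let $q$ be the first available program that satisfies $S$, if there is one. A *certificate* for $q$ is a set $W\subseteq S$ whose code is available and which is satisfied by no available program before $q$.
3. If $q$ exists and has a certificate, let $b^*$ be the least power of two, at least 2, such that some certificate has $\delta(W)\le b^*$, and let the *default* be $q^t$. Otherwise let $b^*=\infty$, and let the default be the look-up table of $S$, with value $\perp$ elsewhere.
4. Return a program for the following function. On input $x$, take the least $b$ with $|x|\le b\le b^*$ for which $H_b$ is defined, and give the value $H_b(x)$. If there is no such $b$, use the default.

The adversary has exponentially many programs and certificates to choose from. Nevertheless, the teacher can guard against all small certificates at once, within the size budget of Lemma 3.

**Lemma 4** *Let $c=p^t$, $n=|p|+1$ and $B\ge2$. From $p$ and $B$ one can compute a set $G\subseteq c$ with $\|G\|=O(nB)$ that has the following property. If $G\subseteq S\subseteq c$ and the program $q$ of step 2 has a certificate $W$ with $\delta(W)\le B$, then $q^t$ agrees with $c$ on all inputs of length at most $B$.*

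*Proof* Let $\mathcal W=\{W\subseteq c:\delta(W)\le B\}$, so that $|\mathcal W|<2^{B+1}$. For any set $Q$ of fewer than $2^n$ programs, at least one of the following holds.

- (α) There are at most $n$ sets in $\mathcal W$ such that every program in $Q$ fails to satisfy one of them.
- (β) There are at most $B+1$ programs in $Q$ such that every set in $\mathcal W$ is satisfied by one of them.

To see this, start with $Q'=Q$ and $\mathcal W'=\mathcal W$, and repeat the following while both are non-empty. If $v$ satisfies $W$ for at least half of the pairs $(v,W)\in Q'\times\mathcal W'$, then some $v\in Q'$ satisfies at least half of $\mathcal W'$. Select it and delete those sets from $\mathcal W'$. Otherwise at least half of $Q'$ fails on some $W\in\mathcal W'$. Select that set and delete those programs from $Q'$. At most $B+1$ programs and $n$ sets are selected. If $Q'$ ends up empty we have (α), and if $\mathcal W'$ ends up empty we have (β).

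Let $\theta$ be the first program such that (β) holds for $\{v:v\preceq\theta\}$. Since $p$ satisfies every set in $\mathcal W$, we have $\theta\preceq p$. The set $\{v:v\prec\theta\}$ is empty or fails (β), so (α) holds for it. Let $G$ consist of:

- the sets given by (α) for $\{v:v\prec\theta\}$;
- pointers to the programs given by (β) for $\{v:v\preceq\theta\}$;
- an example with input length at most $B$ on which $\theta^t$ errs, if there is one.

All of these are found by finite search, and $\|G\|\le nB+(B+1)n+(B+1)$.

Now suppose that $q$ has a certificate $W$ with $\delta(W)\le B$. Then $W\in\mathcal W$, so some available $v\preceq\theta$ satisfies $W$. By the definition of a certificate, $q\preceq v\preceq\theta$. On the other hand, $q$ satisfies $G$, which no program before $\theta$ does. Thus $q=\theta$. Since $\theta$ satisfies $G$, it has no error on inputs of length at most $B$. ∎

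**Theorem 1** *For any efficient universal language $L$ and any time bound $t$, the learner $\Lambda$ is computable. Given the table $\rho$, it runs in time polynomial in $\delta(S)+t(\delta(S))$. It returns a program consistent with $S$ whose running time, on any input $x$ on which it halts, is polynomial in $\delta(S)+|x|+t(|x|)$. For every $c\in\mathcal C^t$, and hence for every $c\in C_L^t$, the following hold with $n=n(c)$ and with absolute constants.*

*(a) For every $m\ge n$, some witness $w$ with $\|w\|=O(nm)$ teaches $c$ up to length $m$.*

*(b) Some witness $w$ with $\|w\|=O(n\,(TS(c)+1))$ teaches $c$ exactly.*

*The teacher is computable too. It obtains the witness in (a) from $p_c$ and $m$, and it can enumerate a teaching book with exactly one entry $(p_c,w)$ for each $c\in\mathcal C^t$, where $w$ is as in (b).*

*Proof* The learner uses only blocks with $b\le\delta(S)$, which form a prefix of $\rho$ of polynomial length. Each run of Vote has $O(\delta(S))$ steps. A step scans the inputs of $S$, compares rationals of $O(\delta(S))$ bits, and performs clocked simulations on these inputs. Step 2 of $\Lambda$ tries each input of $S$ as a program and as the code of a set. This gives the bound on the learner's time.

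The returned program evaluates polynomially many clocked programs or consults a look-up table, so its running time is as stated. It is consistent with $S$ because the default is, and because each $H_b$ agrees with $S$ on inputs of length at most $b$.

Let $A$ be the least power of two with $A\ge\max(n,2)$, so that $|p_c|<A\le2n$.

(a) Let $B$ be the least power of two with $B\ge\max(m,2)$. Then $A\le B\le2m$. Take $w=U\cup G$, with $U$ and $G$ from Lemmas 3 and 4 applied to $p_c$. Then $\|w\|=O(nm)$.

Let $w\subseteq S\subseteq c$ and $|x|\le m$. Suppose first that $b^*>B$. The committee $H_B$ is defined by Lemma 3(iii), so the returned program answers $x$ by some $H_b$ with $|x|\le b\le B$. This answer is correct by Lemma 3(ii). Suppose instead that $b^*\le B$. Then $x$ is answered either by such a committee or by $q^t$. In the latter case the answer is correct by Lemma 4.

(b) Let $W^*$ be a separating set with $\delta(W^*)=TS(c)$, and let $B$ be the least power of two with $B\ge\max(TS(c),2)$. Let $w$ consist of the set $U$ of Lemma 3, the set $W^*$, and pointers to $p_c$ and to the code of $W^*$. Then
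$$\|w\|\le O(AB)+2\,TS(c)+1+n=O(n\,(TS(c)+1)).$$
Let $w\subseteq S\subseteq c$. The program $p_c$ is available and satisfies $S$, and no earlier program satisfies $W^*$. So $q=p_c$, the set $W^*$ is a certificate, and $b^*\le B$. Every committee in use is correct on its range by Lemma 3(ii), and the default is $p_c^t=c$. Hence the returned program computes $c$.

It remains to describe the book. It is decidable whether $p$ is the first program that satisfies a given finite set $W$. This holds exactly when $p=p_c$ and $W$ is separating for $c=p^t$. The teacher enumerates all such pairs $(p,W)$. When a program $p$ first appears, it finds a smallest separating set by finite search, and enters $p$ with the witness built in (b). Each concept is entered exactly once. ∎

Our learner reads some inputs as programs, which the learner of Telle et al. does not do. The protection against collusion is the formal one of Goldman and Mathias. The guarantees survive the addition of pointers to any other programs, or of the entire table of $c$ up to any length, by an adversary who knows $\rho$ and has unlimited computing power.

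If the learner is again allowed exponential time, the committees also shrink the witnesses for exact identification. Let $m(c)$ be the least $m$ such that for every $q\prec p_c$ the function $q^t$ differs from $c$ on some input of length at most $m$. Clearly $m(c)\le TS(c)$.

**Corollary 1** *There is a computable learner such that every $c\in C_L^t$ has a witness $w$ with $\|w\|=O(n(c)\,(n(c)+m(c)))$ for which the learner returns $p_c$ itself whenever $w\subseteq S\subseteq c$.*

*Proof* For each defined $H_b$, let $q_b$ be the first program of length less than $b$ whose clocked function agrees with $H_b$ on all inputs of length at most $b$, if there is one. The learner returns $q_b$ for the least $b$ such that $q_b$ satisfies $S$, and a look-up table if there is no such $b$.

Take $A$ as above, and let $B$ be the least power of two with $B\ge\max(A,m(c))$. The witness contains the set $U$ of Lemma 3. Then the programs $q_b$ with $b\le B$ do not depend on $S$, none of them comes after $p_c$, and $q_B=p_c$. For each such $q_b\ne p_c$, add the first example on which it errs. Its input has length at most $m(c)\le B$. The learner now returns $p_c$.

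If $b<b'$ and $q_b\ne q_{b'}$, then $q_b$ errs on an input of length at most $b'$, while $q_{b'}$ does not. The input lengths of the added examples therefore lie in distinct intervals $(2^j,2^{j+1}]$, and they sum to $O(B)$. ∎

In Example 1, exhaustive search needs $2^l$ examples. Theorem 1(a) teaches the concept up to length $2l+3$ with $O(l^2)$ bits in polynomial time. Corollary 1 teaches it exactly with $O(l^2)$ bits.

## 6 Worst-case and expected teaching size

We now show that no learner improves on Theorem 1(a) by more than a constant factor in the worst case. For $z\in\{0,1\}^l$ and $m\ge2l$, define a yes/no concept by
$$c_{z,m}(x)=\begin{cases}z_i&\text{if }|x|=m+1-i\text{ for some }1\le i\le l,\\0&\text{otherwise.}\end{cases}$$

**Theorem 2** *Consider any learner, computable or not. Suppose that for each $z\in\{0,1\}^l$ the witness $w_z$ teaches $c_{z,m}$ up to length $m$. Then the average of $\|w_z\|$ over all $z$ is at least $lm/4$.*

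*Proof* Let $z$ and $z'$ differ only in position $i$. The two concepts differ exactly on the inputs of length $m+1-i$. If neither witness had an input of this length, then $w_z\cup w_{z'}$ would be consistent with both concepts. The learner's answer on this union would have to agree with both up to length $m$, which is impossible.

Charge the pair $\{z,z'\}$ to a witness that has such an input. There are $l2^{l-1}$ pairs, so a witness is charged $l/2$ times on average. Different charges to one witness correspond to inputs of different lengths, all greater than $m/2$. ∎

For $2l\le m\le2^l$, the concept $c_{z,m}$ is specified by $O(l)$ bits, and evaluating it only requires measuring the length of the input. Thus the order $nm$ is optimal throughout this range whenever these concepts have $t$-time programs of length $O(l)$. Any efficient language can be extended with such programs, as in Example 1.

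For $m=2l$ they already exist in the language P3 of Telle et al., with linear $t$. Let $P_{m+1}$ be `[+]+o-o`. For $j=m,\dots,0$, let $P_j$ be `[>` $P_{j+1}$ `]` followed by `+o-o` or `-o+o`, according to whether inputs of length $j$ have value 0 or 1. Then $P_0$ computes $c_{z,m}$ with $7(m+2)$ instructions.

Theorem 1 also bounds the expected size, without tying the sampling prior to the order of the book. Let $v$ be any prior on $\mathcal C^t$. Applying part (a) with length $\max(m,n(c))$ gives witnesses that teach up to length $m$ and satisfy
$$\mathbb E_v\|w\|=O\big(m\,\mathbb E_v[n(c)]+\mathbb E_v[n(c)^2]\big).$$
This is finite and linear in $m$ whenever program length has a finite second moment.

## 7 Related Work

Teaching computable functions goes back to inference from good examples (Freivalds et al., 1993) and to the model of Angluin and Kriķis (2003). These works reach larger classes than ours, and their concern is what can be identified at all. Telle et al. (2019) introduced the teaching size and proved the theorem that we strengthen. Ferri et al. (2024) obtain smaller witnesses by matching representations to witnesses greedily, without requiring success on supersets. Telle et al. (2026) study the complexity of finding teaching sets when the learner makes deductive errors and the concept class is given as an explicit matrix. To our knowledge, no earlier result attains the optimal order of collusion-free teaching size for time-bounded programs with a polynomial-time learner, with or without advice.

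Goldman and Mathias (1996) introduced the superset condition. They also showed that a teacher can make a learner replay a query algorithm by supplying canonical answers, and Lemma 3 uses that idea. Writing a hypothesis into an example is a known device, discussed for instance by Parekh and Honavar (2000), and we claim no novelty for the learner of Section 3. De la Higuera (1997) showed that long distinguishing strings rule out polynomial characteristic sets for several classes of grammars and automata. This is why our bounds involve an input length as well as a program length. The edge count in Theorem 2 is the argument of Kirkpatrick et al. (2019) for non-clashing teachers, weighted by input length.

The closest algorithmic work is that of Bshouty et al. (1996). They learn circuits from equivalence queries by taking majorities of randomly sampled consistent hypotheses. Their learner needs an NP oracle and draws a fresh committee for each query. Ours needs no such oracle and accumulates a single committee, which matters because every member is paid for in teaching size.

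The reweighting of inputs comes from boosting (Freund and Schapire, 1996). Sampling one move for each player and analyzing a product of two potentials is the method of Grigoriadis and Khachiyan (1995) for matrix games; see Fortnow et al. (2008) for succinctly given games. We run the two players at different rates to obtain $nm$ in place of $(n+m)^2$. Sampling by hash minima follows Broder et al. (2000) and Indyk (2001), and fixing one random string for all targets follows Adleman (1978). The alternative between (α) and (β) in Lemma 4 is a standard halving argument, close to the collectively irrefutable certificates used for symmetric alternation (Cai, 2007; Chakaravarthy and Roy, 2008).

## 8 Conclusions

The time-bounded concepts of a universal language can be taught without exhaustive search by the learner. For correctness up to input length $m\ge n$, a witness of order $nm$ bits suffices, and in the worst case no collusion-free learner manages with less. The same learner identifies each concept exactly, with a witness within a factor $O(n)$ of the one used by exhaustive search.

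The search has moved to the teacher and to the preparation of the shared table, neither of which we show to be feasible in polynomial time. The returned program is a combination of committees and a default, so it can be longer than $p_c$ and polynomially slower. We leave open whether the table can be dispensed with, and whether a single polynomial-time learner can keep the bound $O(nm)$ while removing the factor $n$ from exact identification.

## A Proof of Lemma 1

(i) Let $M=|V|$. We may assume $M\ge2$. Condition on $h(v)=j+1$, where $0\le j<N$, and let $Y$ count the elements $u\in V\setminus\{v\}$ with $h(u)\le j$. If $v$ is a minimizer, then $Y=0$.

Under this conditioning, $Y$ is a sum of 4-wise independent indicators and has mean $\mu=(M-1)j/N$. Expanding the fourth power gives $\mathbb E(Y-\mu)^4\le\mu+3\mu^2$. For $\mu\ge1$ it follows that
$$\Pr[Y=0]\le\frac{\mu+3\mu^2}{\mu^4}\le\frac4{\mu^2}.$$
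So for every $\mu\ge0$ we have $\Pr[Y=0]\le g(\mu)$, where $g(\mu)=\min(1,4/\mu^2)$ and $g(0)=1$. The function $g$ is non-increasing, and its integral over $[0,\infty)$ is 4. Averaging over $j$, the probability that $v$ is a minimizer is at most
$$\frac1N+\frac1N\sum_{j\ge1}g\Big(\frac{(M-1)j}N\Big)\le\frac1N+\frac4{M-1}\le\frac9M .$$

(ii) Put $\lambda=N/(2Z)\ge1$, and call $y\in D$ *low* if $h(y)\le\lambda\omega(y)$. Since $1\le\lambda\omega(y)\le N/2$, the probability that $y$ is low is $\lfloor\lambda\omega(y)\rfloor/N$, which lies between $\omega(y)/(4Z)$ and $\omega(y)/(2Z)$.

Given that $x$ is low, pairwise independence and the union bound show that some other element is low with probability at most $\sum_y\omega(y)/(2Z)=1/2$. Thus $x$ is the only low element with probability at least $\omega(x)/(8Z)$. In that event $h(x)/\omega(x)\le\lambda<h(y)/\omega(y)$ for every $y\ne x$. ∎
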